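\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\RECTM}{\mathrm{RECTM}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathbb{D}_n}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\allowdisplaybreaks[4]

\begin{document}
\title{Expectile-based conditional tail moments with covariates\\ beyond finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Xiong and Peng (2023) proved the asymptotic normality of kernel estimators of the conditional expectile, the conditional tail index $\gamma$ and the expectile-based conditional tail moment of order $k$. They assume $\gamma<1/2$, second order regular variation, and two bias conditions that limit the number of exceedances. By letting the bandwidth grow as a fixed power of the threshold, we obtain Gaussian limits on the whole range $\gamma\max(k,1)<1$. If the conditional tail has smoothness $s$ in a $p$-dimensional covariate and $\gamma\max(k,1)<(s+p)/(2s+p)$, the expectile and the tail moment are estimated with the usual normalization, without second order regular variation and without the two bias conditions. This threshold exceeds $1/2$ and is sharp. We find the minimax rate at intermediate levels below, at and above it, logarithmic factors included, and our estimators attain that rate.

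{\bf Keywords.}~~Expectiles; Conditional tail moment; Infinite variance; Variable bandwidth; Minimax rate

{\bf AMS 2000 Subject Classification.}~~Primary 62G32; Secondary 62G08, 62G20.
\end{quote}

\section{Introduction}\label{sec1}
Let $(Y_i,X_i)$, $1\le i\le n$, be a random sample from a pair $(Y,X)\in\R\times\R^p$, where $X$ has density $g(\cdot)$ and $Y$ has conditional survival function $\bar F(\cdot|x)$ and conditional mean $m(x)$. The conditional expectile $e(\alpha|x)$ of Newey and Powell (1987) is the unique root $y$ of
\begin{equation}\label{eq1.1}
\alpha\,\E[(Y-y)_+|X=x]=(1-\alpha)\,\E[(y-Y)_+|X=x].
\end{equation}
For $k>0$, Xiong and Peng (2023) introduced the regression expectile-based conditional tail moment
\[
\RECTM_k(\alpha|x)=\E[Y^k\,|\,Y>e(\alpha|x),X=x].
\]
If $\bar F(\cdot|x)$ is regularly varying with index $-1/\gamma$ and the left tail is integrable, this risk measure is well defined and finite for $\kappa\gamma<1$, where $\kappa=\max(k,1)$, and it is not for $\kappa\gamma>1$. We estimate it at a fixed $x$ and at a level $\alpha_n\to1$. Given a bandwidth $h_n\to0$, put
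\[
\tau_n=1-\alpha_n,\qquad e_n=e(\alpha_n|x),\qquad M_n=\RECTM_k(\alpha_n|x),\qquad N_n=nh_n^p\tau_n .
\]
It is always assumed that $N_n\to\infty$.

Theorems 2.1 and 2.2 of Xiong and Peng (2023) give jointly $\sqrt{N_n}$-asymptotically normal estimators of $e_n$, $\gamma$ and $M_n$. Apart from conditions on the smoothing bias, they require second order regular variation, with auxiliary function $A$, and
\begin{equation}\label{eq1.2}
\gamma<1/2,\qquad \sqrt{N_n}=O(e_n),\qquad \sqrt{N_n}\,A(1/\tau_n|x)\to0 .
\end{equation}
The first condition excludes infinite variance. The other two bound the accuracy at a given level, however large the sample is.

Restrictions of one or the other kind are common in related work. The direct kernel expectile estimator is asymptotically normal for $\gamma<1/2$; see Girard et al. (2022), and Daouia et al. (2023) for dependent data and optimized bandwidths. The kernel estimator of quantile-based tail moments in El Methni et al. (2014) needs $k\gamma<1/2$. Under infinite variance, sample expectiles and kernel regression estimators have stable limits (Holzmann and Klar, 2016; Hall et al., 2002). Indirect, quantile-based expectile estimators allow $\gamma<1$, but they rest on a Pareto approximation at the level $\alpha_n$ and hence on bias conditions like those in \eqref{eq1.2}; see Daouia et al. (2018, 2024). Closest to our construction is the idea of Peng (2001) to estimate a heavy-tailed mean empirically up to a high threshold and by a fitted Pareto tail beyond it. Necir et al. (2010) applied it to the conditional tail expectation, and Peng and Yao (2017) to conditional means.

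Our starting point is that a covariate offers another way to reduce the variance: larger responses can be pooled over larger neighbourhoods of $x$. Bandwidths depending on the level are familiar in quantile regression (Yu and Jones, 1998). Here the bandwidth varies inside a single tail integral, which lowers the number of moments needed.

Write $S(y)=\bar F(y|x)$ and $g=g(x)$. For $j\in\{1,k\}$ and $y>0$, let
\[
\Psi_j(y)=g\int_1^\infty jw^{j-1}S(wy)\,dw,\qquad
\chi(y)=g\,\E[(1-Y/y)_+|X=x],\qquad
\bar\gamma(y)=\int_1^\infty\frac{S(wy)}{S(y)}\frac{dw}{w}.
\]
Then \eqref{eq1.1} reads $\alpha_n\Psi_1(e_n)=\tau_n\chi(e_n)$, and $M_n=M(e_n)$ with $M(y)=y^k\{1+\Psi_k(y)/(gS(y))\}$. With $K_h(\cdot)=h^{-p}K(\cdot/h)$, define
\[
\hat\phi_n(y;h)=\frac1n\sum_{i=1}^nK_h(x-X_i)\I_{\{Y_i>y\}},\qquad
\hat\chi_n(y)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i)(1-Y_i/y)_+ .
\]
Let $\hat\gamma_n(y;h)$ be the kernel Hill estimator $\int_1^\infty\hat\phi_n(wy;h)w^{-1}dw/\hat\phi_n(y;h)$ (see Goegebeur et al., 2014), projected onto $[0,(1-1/\log N_n)/\kappa]$. A ratio with zero denominator is read as $0$. Let $s>0$ be the smoothness in Assumption A3 below, and set
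\begin{equation}\label{eq1.3}
\theta=\frac{s+p}{2s+p},\qquad a=\frac{\kappa}{s+p},\qquad d=\frac\kappa\theta-\frac1\gamma,
\qquad\text{so that}\qquad 2\kappa-ap=\kappa+as=\frac\kappa\theta .
\end{equation}
Given a cut-off $T_n\ge1$, we estimate $\Psi_j(y)$ by
\begin{equation}\label{eq1.4}
\hat\Psi_{j,n}(y)=\int_1^{T_n}jw^{j-1}\hat\phi_n(wy;h_nw^a)\,dw
+T_n^j\,\hat\phi_n(T_ny;h_nT_n^a)\,
\frac{j\hat\gamma_n(T_ny;h_nT_n^a)}{1-j\hat\gamma_n(T_ny;h_nT_n^a)} .
\end{equation}
The exponent $a$ is chosen for the following reason. Thresholds of order $we_n$ contribute roughly in proportion to $w^{2\kappa-ap-1/\gamma}$ to the variance and to $w^{\kappa+as-1/\gamma}$ to the bias. By \eqref{eq1.3} both powers equal $w^d$, and $d<0$ exactly when $\kappa\gamma<\theta$. Note that $a$ does not depend on $\gamma$.

Let $B(x,h)$ be the closed ball with centre $x$ and radius $h$, and let $\check q_n$ be the larger of $1$ and the empirical $\alpha_n$-quantile of $\{Y_i:X_i\in B(x,h_n)\}$. Our estimators are
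\begin{equation}\label{eq1.5}
\begin{gathered}
\tilde e_n=\inf\{y\ge\check q_n/2:\ \alpha_n\hat\Psi_{1,n}(y)\le\tau_n\hat\chi_n(y)\},\\
\tilde\gamma_n=\hat\gamma_n(\tilde e_n;h_n),\qquad
\widetilde M_n=\tilde e_n^{\,k}\left(1+\frac{\hat\Psi_{k,n}(\tilde e_n)}{\hat\phi_n(\tilde e_n;h_n)}\right).
\end{gathered}
\end{equation}
If one of the two sets above is empty, put $\tilde e_n=1$. When only the expectile is wanted, take $k=1$.

The assumptions involve constants $s,r,L>0$, $b\ge0$ and $y_0\ge3$. Put $\ell(y)=(\log y)^b$. Let $\mathcal H$ be the set of functions $f$ for which there is a polynomial $P$ of degree less than $s$ with
\[
|f(u)-P(u)|\le L\|u\|^s\quad\text{and}\quad|f(u)-f(0)|\le L\|u\|^{s\wedge1},\qquad\|u\|\le r .
\]

\noindent\textbf{Assumption A1.} $S$ is positive and continuously differentiable on $[y_0,\infty)$, and $\lambda(y):=-yS'(y)/S(y)\to1/\gamma$ as $y\to\infty$, where $0<\kappa\gamma<1$.

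\smallskip
\noindent\textbf{Assumption A2.} $g(x)>0$, and for some $\delta\in(0,1/\gamma-1)$ and all $x'\in B(x,r)$ we have $g(x')\,\E[1+Y_-^2+Y_+^{1+\delta}|X=x']\le L$.

\smallskip
\noindent\textbf{Assumption A3.} The set $\mathcal H$ contains $g(x+\cdot)$, $(gm)(x+\cdot)$ and, for every $y\ge y_0$, the function
\[
u\mapsto g(x+u/\ell(y))\,\bar F(y|x+u/\ell(y))/S(y).
\]

\noindent\textbf{Assumption A4.} $K$ is bounded, vanishes outside $B(0,1)$, and satisfies $\int K(u)P(u)\,du=P(0)$ for every polynomial $P$ of degree less than $s$.

\smallskip
Assumption A1 is the von Mises condition used by Xiong and Peng (2023). Assumption A3 takes the place of their Lipschitz and oscillation conditions. They impose the oscillation condition only along the sequence $h_n$, whereas A3 prescribes a rate. It holds with $s=b=1$ if $g$ and $m$ are Lipschitz at $x$ and $|\log\{\bar F(y|x')/\bar F(y|x)\}|\le C\|x'-x\|\log y$. The value $b=0$ suits models with a constant tail index. In A4, any bounded density on $B(0,1)$ will do for $s\le1$, and any symmetric one for $s\le2$.

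The limit theorems and the minimax rate are in Section \ref{sec2}. Section \ref{sec3} compares the rates in a Burr model, and Section \ref{sec4} contains the lemmas and proofs.

\section{Main results}\label{sec2}
The kernel enters the limits through
\[
R(t)=\int K(u)K(t^au)\,du,\qquad \Gamma_K(c)=\int_0^1t^{c-1}R(t)\,dt\quad(c>0).
\]
Our first theorem removes the last two conditions in \eqref{eq1.2} and goes past $\gamma=1/2$. It uses the cut-off
\begin{equation}\label{eq2.1}
T_n=\max\Big\{1,\ \big(N_n^{1/(2s)}/\log^{b+1}N_n\big)^{1/a}\Big\}.
\end{equation}

\begin{theorem}\label{th2.1}
Let A1--A4 hold with $\kappa\gamma<\theta$, and let $T_n$ be given by \eqref{eq2.1}. If $\sqrt{N_n}\,(h_n\ell(e_n))^s\to0$, then
\[
\sqrt{N_n}\left(\frac{\tilde e_n}{e_n}-1,\ \tilde\gamma_n-\bar\gamma(e_n),\ \frac{\widetilde M_n}{M_n}-1\right)
\dto\sqrt{\frac{\gamma}{(1-\gamma)g}}\,\Big(\gamma\xi_1,\ H,\ k\gamma(\xi_1+\xi_k-Z)\Big).
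\]
Here $(Z,H,\xi_1,\xi_k)$ is centred Gaussian and, for $i,j\in\{1,k\}$ and $c_j=1/\gamma+ap-j$,
\begin{gather}
\E Z^2=\|K\|_2^2,\qquad \E H^2=\gamma^2\|K\|_2^2,\qquad \E ZH=0,\label{eq2.2}\\
\E\xi_jZ=(1/\gamma-j)\Gamma_K(c_j),\qquad \E\xi_jH=-(1/\gamma-j)\Gamma_K'(c_j),\label{eq2.3}\\
\E\xi_i\xi_j=\frac{(1/\gamma-i)(1/\gamma-j)\{\Gamma_K(c_i)+\Gamma_K(c_j)\}}{1/\gamma+ap-i-j}.\label{eq2.4}
\end{gather}
\end{theorem}

\begin{remark}\label{rem2.1}
For $k=s=1$ the admissible range is $\gamma<(p+1)/(p+2)$, which is $\gamma<2/3$ for a scalar covariate. The estimators $\tilde e_n$ and $\widetilde M_n$ are centred at their targets however slowly $\lambda(y)$ converges. Since $|R(t)|\le\|K\|_2^2t^{-ap/2}$, the asymptotic variance of $\tilde e_n$ is at most
\[
\frac{\|K\|_2^2\gamma^2}{g}\cdot\frac{2\gamma}{1-2\gamma+ap\gamma}.
\]
For $\gamma<1/2$ this is smaller than the variance of the direct estimator with bandwidth $h_n$, which is the same expression with $a=0$.
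\end{remark}

For $\kappa\gamma\ge\theta$ the Pareto term in \eqref{eq1.4} has to be taken into account. Its approximation error is measured by
\[
\Delta(y)=\sup_{y/2\le z\le2y}\ \max_{j\in\{1,k\}}
\left|\E[(Y/z)^j|Y>z,X=x]-\frac1{1-j\bar\gamma(z)}\right| ,
\]
which tends to $0$ under A1. Under second order regular variation, integrating the uniform inequalities in Theorem 2.3.9 of de Haan and Ferreira (2006) gives
\begin{equation}\label{eq2.5}
\Delta(y)+|\bar\gamma(y)-\gamma|=O\big(|A(1/S(y)|x)|\big).
\end{equation}
In particular, $\bar\gamma(e_n)$ may be replaced by $\gamma$ in Theorem \ref{th2.1} under the last condition of \eqref{eq1.2}. Put
\[
\pi_n(w)=\frac{S(we_n)}{S(e_n)},\qquad
V_n=1+\int_1^{T_n}w^{\kappa/\theta-1}\pi_n(w)\,dw,\qquad
N_n^*=n(h_nT_n^a)^pS(T_ne_n).
\]
The next theorem covers all the remaining tail indices.

\begin{theorem}\label{th2.2}
Let A1--A4 hold with $\theta\le\kappa\gamma<1$. Suppose that $T_n\to\infty$, $N_n^*\to\infty$,
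$\sqrt{N_nV_n}\,(h_n\ell(T_ne_n))^s\to0$ and $\sqrt{N_n^*}\,\Delta(T_ne_n)\to0$. Then $N_n/V_n\to\infty$ and
\[
\sqrt{\frac{N_n}{V_n}}\left(\frac{\tilde e_n}{e_n}-1,\ \frac{\widetilde M_n}{M_n}-1\right)
\dto\sqrt{\frac{\gamma^3v}{(1-\gamma)g}}\,\Big(\I_{\{k\le1\}},\ k(1+\I_{\{k=1\}})\Big)\,\xi,
\]
where $\xi$ is standard normal and
\[
v=2as(1/\gamma-\kappa)\Gamma_K(\kappa)+d\,\|K\|_2^2\{1+(1-\kappa\gamma)^{-2}\}>0 .
\]
\end{theorem}

If the last condition in \eqref{eq1.2} is kept, we may simply take $T_n=1$. Then \eqref{eq1.5} is a variant of the indirect estimators mentioned above, and it can be compared with the estimators of Xiong and Peng (2023) at the same normalization.

\begin{corollary}\label{cor2.1}
Let A1--A4 hold, $T_n=1$, and $\sqrt{N_n}\{(h_n\ell(e_n))^s+\Delta(e_n)+|\bar\gamma(e_n)-\gamma|\}\to0$. Then
\[
\sqrt{N_n}\left(\frac{\tilde e_n}{e_n}-1,\ \tilde\gamma_n-\gamma,\ \frac{\widetilde M_n}{M_n}-1\right)
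\dto\Big(U_1,\ U_2,\ kU_1+\frac{kU_2}{1-k\gamma}\Big),
\]
where $(U_1,U_2)$ is centred Gaussian with covariance $\|K\|_2^2\gamma^2g^{-1}\Lambda^*$ and
\[
\Lambda^*=\frac{\gamma}{1-\gamma}
\begin{pmatrix}1+(1-\gamma)^{-2}&(1-\gamma)^{-1}\\(1-\gamma)^{-1}&1\end{pmatrix}.
\]
If $\gamma<1/2$ and $\Lambda$ is the matrix in Theorem 2.1 of Xiong and Peng (2023), then $\Lambda-\Lambda^*$ is positive definite for every choice of their weights.
\end{corollary}

We now show that the threshold $\theta$ cannot be raised by any estimator. Fix $\gamma\in(0,1/\kappa)$, $\rho<0$ and the constants in A1--A3, with $L$ sufficiently large given the others. Let $\mathcal P$ be the class of laws of $(Y,X)$ which satisfy A1--A3 and
\begin{equation}\label{eq2.6}
g(x)\ge1/L,\qquad S(y_0)\ge1/L,\qquad|\lambda(y)-1/\gamma|\le Ly^{\rho/\gamma}\quad(y\ge y_0).
\end{equation}
Let $t_n=(n^{-1}\log^{bp}n)^{(1-\theta)/(1-\theta-\rho)}$ and, for $\tau_n\ge t_n$,
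\[
\varepsilon_n=W_n^{\theta}\left(\frac{\ell_n^p}{n\tau_n}\right)^{s/(2s+p)},\qquad
(W_n,\ell_n)=
\begin{cases}
\big(1,\ \log^b(1/\tau_n)\big),&\kappa\gamma<\theta,\\
\big(1+\log(\tau_n/t_n),\ \log^bn\big),&\kappa\gamma=\theta,\\
\big((\tau_n/t_n)^{\kappa\gamma/\theta-1},\ \log^bn\big),&\kappa\gamma>\theta .
\end{cases}
\]

\begin{theorem}\label{th2.3}
Let A4 hold and $t_n\le\tau_n\to0$.

{\rm(i)} Take $h_n=(n\tau_nW_n\ell_n^{2s})^{-1/(2s+p)}$. Take $T_n$ from \eqref{eq2.1} if $\kappa\gamma<\theta$, and $T_n=(\tau_n/t_n)^\gamma$ otherwise. Then
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\P\in\mathcal P}\P\big(|\widetilde M_n/M_n-1|>C\varepsilon_n\big)=0 .
\]

{\rm(ii)} There is $c_0>0$ such that, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\inf_{\widehat M_n}\sup_{\P\in\mathcal P}\P\big(|\widehat M_n/M_n-1|\ge c_0\varepsilon_n\big)\ge1/4 .
\]
For $k=1$, both statements also hold with $(\tilde e_n,e_n)$ in place of $(\widetilde M_n,M_n)$.
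\end{theorem}

\begin{remark}\label{rem2.2}
Let $\tau_n/t_n\to\infty$. Then the regression rate $\{\log^{bp}(1/\tau_n)/(n\tau_n)\}^{s/(2s+p)}$ is attainable over $\mathcal P$ if and only if $\kappa\gamma<\theta$. Moreover, multiply the bandwidth in {\rm(i)} by a factor tending to zero slowly enough. By \eqref{eq4.13} and \eqref{eq4.15} below, the conditions of Theorem \ref{th2.1} or Theorem \ref{th2.2} then hold for every law in $\mathcal P$. Centred Gaussian limits are thus available arbitrarily close to the minimax rate.
\end{remark}

\begin{remark}\label{rem2.3}
For $\kappa\gamma<\theta$ the tuning in {\rm(i)} involves neither $\gamma$ nor $\rho$. For $\kappa\gamma\ge\theta$ it involves both, but $\gamma$ need not be known, as shown at the end of the proof of {\rm(i)}. We do not treat adaptation to $s$, $b$ or $\rho$. Nor do we claim optimality for $\tau_n<t_n$, where Weissman-type extrapolation, as in Theorem 2.3 of Xiong and Peng (2023), is the natural tool.
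\end{remark}

\section{Illustration on a Burr model}\label{sec3}
Let $X$ be uniform on $[0,1]$, let $x\in(0,1)$, and let $\bar F(y|x')=(1+y^{1/\gamma(x')})^{-1}$ for $y>0$, with $\gamma(\cdot)$ infinitely differentiable and valued in $(0,1)$. This is the family used in the simulations of Xiong and Peng (2023). Here $\lambda(y)=\gamma^{-1}(1+y^{-1/\gamma})^{-1}$, so \eqref{eq2.6} holds with $\rho=-1$. The $i$th derivative of $\log\bar F(y|x')$ in $x'$ is $O(\log^iy)$, so A3 holds with $b=1$ and any $s$.

Take $k=1$ and $s=2$, which permits the bi-quadratic kernel. Then $\theta=3/5$, $a=1/3$ and $t_n=(n^{-1}\log n)^{2/7}$. At the level $\alpha_n=1-n^{-1/6}$ we have $e_n\asymp n^{\gamma/6}$ and $\bar\gamma(e_n)-\gamma\asymp n^{-1/6}$. The table gives the smallest order of the relative error in $M_n$ allowed by the hypotheses of each result, up to logarithmic factors.
\begin{center}
\begin{tabular}{cccc}
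\hline
$\gamma$&Xiong and Peng (2023)&$T_n=1$ (Corollary \ref{cor2.1})&Theorem \ref{th2.3}\\
\hline
$0.25$&$n^{-1/24}$&$n^{-1/6}$&$n^{-1/3}$\\
$0.55$&not covered&$n^{-1/6}$&$n^{-1/3}$\\
$0.80$&not covered&$n^{-1/6}$&$n^{-13/42}$\\
\hline
\end{tabular}
\end{center}

\section{Proof}\label{sec4}
We drop the index $n$ from $\alpha_n,\tau_n,h_n,T_n,N_n,N_n^*,V_n$ and $W_n$. Throughout, A1--A4 are in force, $j\in\{1,k\}$, and $C$ is a constant that may change from line to line. We write $\sigma_n=\sqrt{V/N}$ and $\D f=n^{-1}\sum_if(Y_i,X_i)-\E f(Y,X)$. We often use that $\ell(wy)\le\ell(y)(1+\log w)^b$ for $w\ge1$ and $y\ge y_0$.

The first lemma collects deterministic facts. Part (iii) is due to Bellini et al. (2014).

\begin{lemma}\label{lem4.1}
{\rm(i)} For each $\epsilon>0$, all large $y$ and all $w\ge1$, $w^{-1/\gamma-\epsilon}\le S(wy)/S(y)\le w^{-1/\gamma+\epsilon}$.

{\rm(ii)} As $y\to\infty$, $\Psi_j/(gS)\to j\gamma/(1-j\gamma)$, $\bar\gamma\to\gamma$, $\Delta\to0$ and $\chi\to g$. The ratio $yf'(y)/f(y)$ tends to $-1/\gamma$ for $f=\Psi_j$, to $0$ for $f=\chi$ and $f=\bar\gamma$, and to $k$ for $f=M$.

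{\rm(iii)} $e_n\to\infty$ and $S(e_n)/\tau\to1/\gamma-1$.
\end{lemma}

\noindent{\bf Proof.}
Part (i) follows from $S(wy)/S(y)=\exp\{-\int_y^{wy}\lambda(z)z^{-1}dz\}$. Dominated convergence and the identity $\chi(y)=g\{1-m(x)/y\}+\Psi_1(y)$ give the first four limits in (ii). The others follow from the definition of $M$ and
\[
y\Psi_j'=-j\Psi_j-jgS,\qquad y\chi'=gm(x)/y+y\Psi_1',\qquad y\bar\gamma'=\lambda\bar\gamma-1 .
\]
For fixed $y$, the left side of \eqref{eq1.1} exceeds the right side for large $n$, so $e_n\to\infty$. Now apply (ii) to $\alpha\Psi_1(e_n)=\tau\chi(e_n)$.\qed

\medskip
The second lemma bounds the smoothing error at all thresholds above a given one.

\begin{lemma}\label{lem4.2}
If $y$ is large enough and $\eta=h'\ell(y)>0$ is small enough, then for all $w\ge1$,
\begin{align}
\sup_{x'\in B(x,h')}|g(x')\bar F(wy|x')-gS(wy)|&\le C\eta^{s\wedge1}S(y)w^{-1-\delta/2},\label{eq4.1}\\
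|\E\hat\phi_n(wy;h')-gS(wy)|&\le C\eta^sS(y)w^{-1-\delta/2}.\label{eq4.2}
\end{align}
Consequently, as $y\to\infty$ and $\eta\to0$, uniformly in $x'\in B(x,h')$,
\begin{equation}\label{eq4.3}
g(x')\,\E[\log^i(Y/y)\I_{\{Y>y\}}|X=x']=gS(y)\{i!\,\gamma^i+o(1)\},\qquad i=0,1,2,3 .
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
Suppose first that $h'\ell(wy)\le r$. By A3 and A4, the left sides of \eqref{eq4.1} and \eqref{eq4.2} are at most $CS(wy)(h'\ell(wy))^{s\wedge1}$ and $CS(wy)(h'\ell(wy))^s$. The claims follow since $h'\ell(wy)\le\eta(1+\log w)^b$ and $S(wy)\le S(y)w^{-1-\delta}$.

Otherwise $b>0$ and $wy>y^q$, where $q=(r/\eta)^{1/b}$. By A2 and Markov's inequality, both left sides are at most $C(wy)^{-1-\delta}\le Cw^{-1-\delta/2}y^{-q\delta/2}$. For small $\eta$ and large $y$ we have $y^{-q\delta/4}\le y^{-2/\gamma}\le S(y)$ and $y^{-q\delta/4}\le\exp(-q\delta/4)\le\eta^s$. This proves \eqref{eq4.1} and \eqref{eq4.2}.

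For $i=0$, \eqref{eq4.3} is \eqref{eq4.1} with $w=1$. For $i\ge1$, integrate \eqref{eq4.1} against $i(\log w)^{i-1}w^{-1}dw$ and use Lemma \ref{lem4.1}(i).\qed

\medskip
Call a sequence of processes $U_n(t)$, $t>0$, \emph{$c_n$-regular} if $\sup_{t\in I}|U_n(t)|=O_{\P}(c_n)$ for every compact $I\subset(0,\infty)$, and $U_n(\hat t_n)-U_n(1)=o_{\P}(c_n)$ whenever $\hat t_n\to1$ in probability. The third lemma allows us to evaluate our statistics at a random threshold.

\begin{lemma}\label{lem4.3}
{\rm(i)} Let $z_n\to\infty$ and $h_n'\ell(z_n)\to0$, and put $c_n^2=S(z_n)/(nh_n'^p)$. Then $\D f_t$ is $c_n$-regular for
\[
f_t=K_{h_n'}(x-X)\I_{\{Y>tz_n\}}\quad\text{and for}\quad f_t=K_{h_n'}(x-X)\log(Y/(tz_n))\I_{\{Y>tz_n\}}.
\]

{\rm(ii)} Let $hT^a\ell(Te_n)\to0$, and put $c_n=S(e_n)\sigma_n$. Then $\D f_t$ is $c_n$-regular for
\[
f_t=\int_1^Tw^{j-1}K_{hw^a}(x-X)\I_{\{Y>wte_n\}}\,dw .
\]
\end{lemma}

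\noindent{\bf Proof.}
Only the boundedness and the support of $K$ are used. Treating its positive and negative parts separately, we may assume $K\ge0$. Then $f_t\ge0$ is nonincreasing and right-continuous in $t$. The functions $f_t-f_{t_2}$, $t_1\le t\le t_2$, have nested subgraphs, so they form a VC-subgraph class of index at most $2$, with envelope $f_{t_1}-f_{t_2}$. The maximal inequality for such classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) states that, with a universal constant,
\begin{equation}\label{eq4.4}
\E\sup_{t_1\le t\le t_2}|\D(f_t-f_{t_2})|^2\le Cn^{-1}\E(f_{t_1}-f_{t_2})^2 .
\end{equation}
It therefore suffices to show that $\E f_t^2=O(nc_n^2)$ for fixed $t$, and that $\E(f_{t_1}-f_{t_2})^2=o(nc_n^2)$ for nonrandom $t_1\le1\le t_2$ tending to $1$.

In (i), the first bound follows from \eqref{eq4.3}. For the indicators, \eqref{eq4.1} gives
\[
\E(f_{t_1}-f_{t_2})^2\le Ch_n'^{-p}\{S(t_1z_n)-S(t_2z_n)+o(S(z_n))\}=o(nc_n^2).
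\]
For the logarithms, use $f_{t_1}-f_{t_2}\le\log(t_2/t_1)K_{h_n'}(x-X)\I_{\{Y>t_1z_n\}}$.

In (ii), $nc_n^2\asymp h^{-p}S(e_n)V$. By \eqref{eq4.1}, for $1\le w\le w'\le T$ and $t$ in a compact set,
\[
\E[K_{hw^a}(x-X)K_{hw'^a}(x-X)\I_{\{Y>w'te_n\}}]\le C(hw'^a)^{-p}S(w'e_n).
\]
Expanding the square and integrating first over $w$ yields
\begin{equation}\label{eq4.5}
\E f_t^2\le Ch^{-p}S(e_n)\int_1^Tw^{2j-ap-1}\pi_n(w)\,dw\le Ch^{-p}S(e_n)V .
\end{equation}
The integrand of $f_{t_1}-f_{t_2}$ vanishes unless $Y/(t_2e_n)\le w<Y/(t_1e_n)$. The Cauchy--Schwarz inequality for the measure $dw/w$ thus gives
\[
(f_{t_1}-f_{t_2})^2\le\log(t_2/t_1)\int_1^Tw^{2j-1}K_{hw^a}^2(x-X)\I_{\{Y>wt_1e_n\}}\,dw .
\]
The right side has expectation at most $C\log(t_2/t_1)h^{-p}S(e_n)V=o(nc_n^2)$.\qed

\medskip
The fourth lemma is the linear expansion behind all our results. For $1\le w\le T$ let
\[
Z_n(w)=\frac{\D[K_{hw^a}(x-X)\I_{\{Y>we_n\}}]}{gS(e_n)},\qquad
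H_n(w)=\frac{\D[K_{hw^a}(x-X)\{\log(Y/(we_n))-\gamma\}\I_{\{Y>we_n\}}]}{gS(e_n)} .
\]

\begin{lemma}\label{lem4.4}
Suppose that one of the following holds.
\begin{itemize}
\item[\rm(a)] $d<0$, $T$ is given by \eqref{eq2.1}, and $\sqrt N(h\ell(e_n))^s=O(1)$. Put $\iota=0$ and $r_n=(h\ell(e_n))^s$.
\item[\rm(b)] $hT^a\ell(Te_n)\to0$ and $N^*\to\infty$. Put $\iota=1$ and $r_n=V(h\ell(Te_n))^s+T^\kappa\pi_n(T)\Delta(Te_n)$.
\end{itemize}
Define
\[
\xi_{j,n}=\Big(\frac1\gamma-j\Big)\int_1^Tw^{j-1}Z_n(w)\,dw+\iota\,T^j\Big\{Z_n(T)+\frac{H_n(T)}{\gamma(1-j\gamma)}\Big\},
\]
and let $\mathcal R_n$ denote any term of the form $O_{\P}(r_n)+o_{\P}(\sigma_n)$. Then $\sigma_n+r_n\to0$, the variables $\xi_{j,n}$, $Z_n(1)$ and $H_n(1)$ are $O_{\P}(\sigma_n)$, and
\begin{gather*}
\tilde e_n/e_n-1=\gamma\xi_{1,n}+\mathcal R_n,\qquad
\tilde\gamma_n-\bar\gamma(e_n)=H_n(1)+\mathcal R_n,\\
\widetilde M_n/M_n-1=k\gamma\{\xi_{1,n}+\xi_{k,n}-Z_n(1)\}+\mathcal R_n .
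\end{gather*}
\end{lemma}

\noindent{\bf Proof.}
\emph{Step 1: orders of magnitude.} Differentiating $w^{\kappa/\theta}\pi_n(w)$ gives
\begin{equation}\label{eq4.6}
T^{\kappa/\theta}\pi_n(T)=1+\int_1^T\Big(\frac\kappa\theta-\lambda(we_n)\Big)w^{\kappa/\theta-1}\pi_n(w)\,dw=1+(d+o(1))(V-1)\le CV .
\end{equation}
In case (a), $V=O(1)$ by Lemma \ref{lem4.1}(i), so $\sigma_n\asymp N^{-1/2}$ and $r_n=O(N^{-1/2})$. Also
\[
hT^a\ell(Te_n)\le h\ell(e_n)T^a(1+\log T)^b=O(1/\log N).
\]
In case (b), $V\le1+T^{as}\int_1^\infty w^{\kappa-1}\pi_n(w)dw\le CT^{as}$, so $r_n\to0$. Since $ap<1/\gamma$, the function $w^{ap}\pi_n(w)$ is decreasing on $[1,\infty)$ for large $n$. Hence
\[
VT^{ap}\pi_n(T)\le1+\int_1^\infty w^{2\kappa-1}\pi_n^2(w)\,dw\le C .
\]
As $N^*\asymp NT^{ap}\pi_n(T)$, this gives $\sigma_n^2\le C/N^*\to0$.

In Steps 2--4, $y=te_n$, and all bounds are uniform for $t$ in compact subsets of $(0,\infty)$.

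\emph{Step 2: the integral in \eqref{eq1.4}.} We have
\[
\Psi_j(y)=g\int_1^Tjw^{j-1}S(wy)\,dw+T^j\Psi_j(Ty).
\]
Apply \eqref{eq4.2} with $(wy,hw^a,1)$ in place of $(y,h',w)$. The expectation of the integral in \eqref{eq1.4} then differs from the first term above by at most
\[
CS(e_n)h^s\int_1^Tw^{\kappa/\theta-1}\pi_n(w)\ell^s(we_n)\,dw\le CS(e_n)r_n .
\]
The centred integral is $S(e_n)\sigma_n$-regular by Lemma \ref{lem4.3}(ii). At $t=1$ it equals $gS(e_n)\int_1^Tjw^{j-1}Z_n(w)dw$.

\emph{Step 3: the Pareto term in \eqref{eq1.4}.} Consider case (a). The projection ensures $0\le j\hat\gamma_n/(1-j\hat\gamma_n)\le\log N$. Replacing $K$ by $|K|$ and using monotonicity in $y$, \eqref{eq4.1} and Markov's inequality, we get $\hat\phi_n(Ty;hT^a)=O_{\P}(S(Te_n))$. So both the Pareto term and $T^j\Psi_j(Ty)$ are $S(e_n)O_{\P}(T^\kappa\pi_n(T)\log N)$. Since $\kappa-1/\gamma=d-as$ and $d<0$,
\[
T^\kappa\pi_n(T)\log N\le T^{d/2-as}\log N=N^{-1/2}T^{d/2}\log^{s(b+1)+1}N=o(N^{-1/2}).
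\]
Thus both terms are $o_{\P}(S(e_n)\sigma_n)$.

Consider case (b). Put
\[
\hat u=\hat\phi_n(Ty;hT^a),\quad \hat z=\int_1^\infty\hat\phi_n(wTy;hT^a)\frac{dw}w,\quad u=gS(Ty),\quad z=u\bar\gamma(Ty).
\]
By \eqref{eq4.2} and Lemma \ref{lem4.3}(i), each of $\hat u-u$ and $\hat z-z$ is the sum of a bias $O(S(Te_n)(hT^a\ell(Te_n))^s)$ and an $S(Te_n)/\sqrt{N^*}$-regular process. Both are therefore $o_{\P}(u)$. Hence, with probability tending to one, the projection is inactive and the Pareto term equals $T^jQ_j(\hat u,\hat z)$, where $Q_j(u,z)=juz/(u-jz)$. The function $Q_j$ is homogeneous of degree one and continuously differentiable near $(1,\gamma)$. It follows that
\[
Q_j(\hat u,\hat z)-Q_j(u,z)=\frac{j\gamma}{1-j\gamma}\Big\{\hat u-u+\frac{\hat z-z-\gamma(\hat u-u)}{\gamma(1-j\gamma)}\Big\}+o_{\P}(|\hat u-u|+|\hat z-z|).
\]
Multiply by $T^j/S(e_n)$. By \eqref{eq1.3} and \eqref{eq4.6},
\[
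T^\kappa\pi_n(T)(hT^a\ell(Te_n))^s\le Cr_n,\qquad
\frac{T^{2\kappa}\pi_n^2(T)}{N^*}\asymp\frac{T^{\kappa/\theta}\pi_n(T)}{N}\le C\sigma_n^2 ,
\]
so the biases become $O(r_n)$ and the centred parts become $\sigma_n$-regular. At $t=1$ the centred part of the braces is $gS(e_n)\{Z_n(T)+H_n(T)/(\gamma(1-j\gamma))\}$. Finally, $T^j|Q_j(u,z)-\Psi_j(Ty)|$ is $o(S(e_n))$ by Lemma \ref{lem4.1}. For $t\in[1/2,2]$ it is at most $gT^jS(Ty)\Delta(Te_n)\le CS(e_n)r_n$.

\emph{Step 4: the remaining statistics.} The decomposition of $\hat u-u$ and $\hat z-z$ with $T$ replaced by $1$ is valid in both cases. It covers $\hat\phi_n(y;h)=\hat u$ and $\hat\gamma_n(y;h)-\bar\gamma(y)=\{\hat z-z-\bar\gamma(y)(\hat u-u)\}/\hat u$.

Next, $(1-Y/y)_+=1-Y/y+\int_1^\infty\I_{\{Y>wy\}}dw$. So A3, A4 and \eqref{eq4.2} give $\E\hat\chi_n(y)-\chi(y)=O(r_n)$. The function $(1-Y/y)_+$ is bounded by $1+Y_-$ for $y\ge1$, and it is monotone in $y$ on each of $\{Y\ge0\}$ and $\{Y<0\}$. Thus \eqref{eq4.4} and A2 give $\hat\chi_n(y)-\E\hat\chi_n(y)=O_{\P}((nh^p)^{-1/2})=o_{\P}(\sigma_n)$.

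Combine Steps 2--4 with Lemma \ref{lem4.1}(ii). First, $\xi_{j,n}$, $Z_n(1)$ and $H_n(1)$ are $O_{\P}(\sigma_n)$. Second,
\begin{equation}\label{eq4.7}
G_n(te_n):=\frac{\alpha\hat\Psi_{1,n}(te_n)}{\tau\hat\chi_n(te_n)}\to t^{-1/\gamma}
\end{equation}
in probability, locally uniformly in $t>0$. Third, for any random $y_n$ with $y_n/e_n\to1$ in probability,
\begin{equation}\label{eq4.8}
\begin{aligned}
\hat\Psi_{j,n}(y_n)/\Psi_j(y_n)&=1+\xi_{j,n}+\mathcal R_n,&
\hat\phi_n(y_n;h)/(gS(y_n))&=1+Z_n(1)+\mathcal R_n,\\
\hat\chi_n(y_n)/\chi(y_n)&=1+\mathcal R_n,&
\hat\gamma_n(y_n;h)-\bar\gamma(y_n)&=H_n(1)+\mathcal R_n .
\end{aligned}
\end{equation}

\emph{Step 5: inversion.} Let $\nu_0$ count the $X_i$ in $B(x,h)$, and for $t>0$ let $\nu_t$ count those for which also $Y_i>te_n$. These binomial variables have means tending to infinity. By A3, \eqref{eq4.1} and Lemma \ref{lem4.1}, $\nu_t/(\tau\nu_0)\to(1/\gamma-1)t^{-1/\gamma}$ in probability. Hence $\check q_n/e_n\to(1/\gamma-1)^\gamma<\gamma^{-\gamma}<2$ in probability.

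Together with \eqref{eq4.7}, this shows that $\tilde e_n/e_n\to1$ in probability. Since $G_n$ is right-continuous, it also shows that, with probability tending to one,
\[
G_n(\tilde e_n)\le1<G_n((1-\sigma_n^2)\tilde e_n).
\]
At either of these two points $y_n$, \eqref{eq4.8} and Lemma \ref{lem4.1}(ii) give
\[
\log G_n(y_n)=-\{1/\gamma+o_{\P}(1)\}\log(y_n/e_n)+\xi_{1,n}+\mathcal R_n .
\]
The two inequalities thus bound $\log(\tilde e_n/e_n)$ from below and from above by $\gamma\xi_{1,n}+\mathcal R_n$, which proves the first expansion.

By Lemma \ref{lem4.1}(ii), it follows that $\bar\gamma(\tilde e_n)-\bar\gamma(e_n)=\mathcal R_n$ and $M(\tilde e_n)/M_n=1+k\gamma\xi_{1,n}+\mathcal R_n$. Since $\Psi_k/(gS+\Psi_k)\to k\gamma$, \eqref{eq4.8} gives $\widetilde M_n/M(\tilde e_n)=1+k\gamma\{\xi_{k,n}-Z_n(1)\}+\mathcal R_n$. The other two expansions follow.\qed

\medskip
It remains to compute the covariances of the linear terms.

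\begin{lemma}\label{lem4.5}
Let $hT^a\ell(Te_n)\to0$ and $C_n(w)=\gamma w^{-ap}\pi_n(w)/\{(1-\gamma)gN\}$. Uniformly in $1\le w\le w'\le T$,
\begin{gather}
\Cov(Z_n(w),Z_n(w'))=C_n(w')\{R(w/w')+o(1)\},\label{eq4.9}\\
\Cov(Z_n(w),H_n(w'))=o(C_n(w')),\qquad \Var H_n(w')=C_n(w')\{\gamma^2\|K\|_2^2+o(1)\}.\label{eq4.10}
\end{gather}
Uniformly for bounded $w\in[1,T]$,
\begin{equation}\label{eq4.11}
\Cov(H_n(1),Z_n(w))=C_n(w)\{R(1/w)\log w+o(1)\}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.}
We have $\int K_{hw^a}K_{hw'^a}=(hw'^a)^{-p}R(w/w')$ and $\int|K_{hw^a}K_{hw'^a}|\le C(hw'^a)^{-p}$. Condition on $X$ and apply \eqref{eq4.3} with $y=w'e_n$ and $h'=hw'^a$. The three uncentred mixed moments behind \eqref{eq4.9} and \eqref{eq4.10} are then $gS(w'e_n)(hw'^a)^{-p}$ times $R(w/w')+o(1)$, $o(1)$ and $\gamma^2\|K\|_2^2+o(1)$, respectively. The products of the means are $O(S(e_n)S(w'e_n))$, which is negligible. Divide by $n(gS(e_n))^2$ and use Lemma \ref{lem4.1}(iii). For \eqref{eq4.11}, write $\log(Y/e_n)=\log w+\log(Y/(we_n))$ and argue in the same way.\qed

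\medskip
\noindent{\bf Proof of Theorem \ref{th2.1}.}
Lemma \ref{lem4.4}(a) applies with $\mathcal R_n=o_{\P}(N^{-1/2})$. For fixed $B>1$, define $\xi_{j,n}^B$ like $\xi_{j,n}$, but with the integral taken over $[1,B]$. The vector $\sqrt N(Z_n(1),H_n(1),\xi_{1,n}^B,\xi_{k,n}^B)$ is a centred sum of $n$ independent terms. Before centring, the $i$th term has norm at most
\[
C_BN^{-1/2}\{1+\log(Y_i/e_n)\}\I_{\{Y_i>e_n,\ X_i\in B(x,hB^a)\}} .
\]
By \eqref{eq4.3}, the third absolute moments add up to $O(N^{-1/2})$. The covariance matrix converges by Lemma \ref{lem4.5}, because $\pi_n(w)\to w^{-1/\gamma}$. Lyapunov's theorem gives a Gaussian limit.

Apart from the factor $\gamma/\{(1-\gamma)g\}$, the limiting covariances tend to \eqref{eq2.2}--\eqref{eq2.4} as $B\to\infty$. Indeed, $R$ is bounded, $c_j-i\ge-d>0$ for $i,j\in\{1,k\}$, and
\begin{gather*}
\int_1^\infty w^{-c_j-1}R(1/w)\,dw=\Gamma_K(c_j),\qquad
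\int_1^\infty w^{-c_j-1}R(1/w)\log w\,dw=-\Gamma_K'(c_j),\\
\int_1^\infty w^{i-1}\int_w^\infty w'^{-c_j-1}R(w/w')\,dw'\,dw=\frac{\Gamma_K(c_j)}{c_j-i}.
\end{gather*}
Moreover, \eqref{eq4.9} and Lemma \ref{lem4.1}(i) give
\[
\limsup_{n\to\infty}N\Var(\xi_{j,n}-\xi_{j,n}^B)\le C\int_B^\infty w^{d/2-1}dw\to0\qquad(B\to\infty).
\]
So we may let $B\to\infty$ in the weak limit, and the theorem follows from Lemma \ref{lem4.4}.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2.2}.}
Relation \eqref{eq4.6} uses only A1. Since $\kappa/\theta-ap=2as$, it gives
\begin{equation}\label{eq4.12}
N^*T^{2as}\le CNV .
\end{equation}
Hence $hT^a\ell(Te_n)\to0$, and Lemma \ref{lem4.4}(b) applies. As seen in Step 3 of its proof, $T^\kappa\pi_n(T)\le C\sigma_n\sqrt{N^*}$. So the assumptions yield $r_n=o(\sigma_n)$.

Since $d\ge0$ and $T\to\infty$, Fatou's lemma gives $V\to\infty$. Thus $Z_n(1)=o_{\P}(\sigma_n)$, and bounded ranges of $w$ contribute $o(V)$ to $V$. If $j<\kappa$, the first integrand in \eqref{eq4.5} is that of $V$ times $w^{2(j-\kappa)}$, and the last term of $\xi_{j,n}$ is $O_{\P}(T^{j-\kappa}\sigma_n)$. Hence $\xi_{j,n}=o_{\P}(\sigma_n)$ for $j<\kappa$. It remains to prove that $\xi_{\kappa,n}/\sigma_n$ is asymptotically centred normal with variance $\gamma v/\{(1-\gamma)g\}$.

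Put $\omega_n=\gamma\sigma_n^2/\{(1-\gamma)g\}$ and $J_n=\int_1^Tw^{\kappa-1}Z_n(w)dw$. By \eqref{eq4.9},
\[
\frac{\Var J_n}{\omega_n}=\frac2V\int_1^Tw^{\kappa/\theta-1}\pi_n(w)\Big\{\int_{1/w}^1t^{\kappa-1}R(t)\,dt+o(1)\Big\}dw\to2\Gamma_K(\kappa).
\]
Let $J_n'=\xi_{\kappa,n}-(1/\gamma-\kappa)J_n$. By \eqref{eq4.6}, $T^{\kappa/\theta}\pi_n(T)/V\to d$. So \eqref{eq4.9} and \eqref{eq4.10} give
\[
\frac{\Cov(J_n,J_n')}{\omega_n}\to d\,\Gamma_K(\kappa),\qquad
\frac{\Var J_n'}{\omega_n}\to d\,\|K\|_2^2\{1+(1-\kappa\gamma)^{-2}\}.
\]
Since $1/\gamma-\kappa+d=as$, we obtain $\Var\xi_{\kappa,n}/\omega_n\to v$. The function $\int_0^1w^{\kappa-1}K_{w^a}(\cdot)\,dw$ has integral $1/\kappa$ and squared $L^2$ norm $2\theta\Gamma_K(\kappa)/\kappa$. Hence $\Gamma_K(\kappa)>0$ and $v>0$.

To check Lyapunov's condition, note that $\kappa-ap=as$. By \eqref{eq4.12}, the $n$ summands of $J_n/\sigma_n$ are bounded by $CT^{as}/\sqrt{NV}\le C/\sqrt{N^*}$. Their variances add up to $O(1)$, so their third absolute moments add up to $O(1/\sqrt{N^*})$. Before centring, the summands of $J_n'/\sigma_n$ are bounded by
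\[
C(N^*)^{-1/2}\{1+\log(Y_i/(Te_n))\}\I_{\{Y_i>Te_n,\ X_i\in B(x,hT^a)\}} .
\]
By \eqref{eq4.3}, their third absolute moments also add up to $O(1/\sqrt{N^*})$. This completes the proof.\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor2.1}.}
Apply Lemma \ref{lem4.4}(b) with $T=V=1$, so that $\xi_{j,n}=Z_n(1)+H_n(1)/\{\gamma(1-j\gamma)\}$. The limit of $\sqrt N(Z_n(1),H_n(1))$ is obtained as in the proof of Theorem \ref{th2.1}. This gives the stated limit, with
\[
(U_1,U_2)=\sqrt{\frac{\gamma}{(1-\gamma)g}}\,\Big(\gamma Z+\frac H{1-\gamma},\ H\Big).
\]

Now let $\gamma<1/2$, and denote the weights of Xiong and Peng (2023) by $1=\beta_1>\dots>\beta_J>0$. Let $\P(E>w)=w^{-1/\gamma}$ for $w\ge1$, and put
\[
f_i=\beta_i^{-1}(\beta_i^\gamma E-1)_+,\qquad
f=\Big(f_1,\ \frac{\sum_i(f_i-f_1)}{\sum_i\log(1/\beta_i)}\Big)^T .
\]
Direct integration gives $(1/\gamma-1)\E f_if_l=\beta_i^{-1}\{(\beta_l/\beta_i)^{-\gamma}/(1-2\gamma)-1\}$ for $i\le l$. These are the entries of the matrix $\bar\Lambda$ in the proof of their Theorem 2.1, so $\Lambda=(1/\gamma-1)\E ff^T$. The variables $1$ and $U=\gamma^{-1}\log E-1$ are orthonormal, and
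\[
\E f=\frac\gamma{1-\gamma}(1,0)^T,\qquad \E fU=\frac\gamma{1-\gamma}\Big(\frac1{1-\gamma},1\Big)^T .
\]
By Bessel's inequality, $\Lambda-\Lambda^*$ is positive semidefinite. A nontrivial combination of the coordinates of $f$ is a nonzero piecewise linear function of $E$ vanishing at $E=1$. It is therefore not in the span of $1$ and $U$, and the inequality is strict.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2.3}.}
(i) Uniformly over $\mathcal P$, we have $g\asymp1$, $m(x)=O(1)$ and $S(y)\asymp y^{-1/\gamma}$. Also $S(wy)/S(y)=w^{-1/\gamma}\{1+O(y^{\rho/\gamma})\}$ uniformly in $w\ge1$. Thus $e_n\asymp\tau^{-\gamma}$ and $\Delta(y)=O(y^{\rho/\gamma})$. The proofs of Lemmas \ref{lem4.1}--\ref{lem4.4} use the law only through these bounds and the constants in A1--A3 and \eqref{eq2.6}. They therefore apply along any sequence of laws in $\mathcal P$. It suffices to check (a) or (b) of Lemma \ref{lem4.4}, together with $\sigma_n+r_n=O(\varepsilon_n)$.

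Recall that $1-\theta=s/(2s+p)$. The choice of $h$ gives
\begin{equation}\label{eq4.13}
(h\ell_n)^s=\varepsilon_n/W,\qquad N=W/\varepsilon_n^2 .
\end{equation}
We have $as=(1-\theta)(d+1/\gamma)$, and $t_n$ solves $\{\log^{bp}n/(nt_n)\}^{1-\theta}=t_n^{-\rho}$. So for $1\le w\le(\tau/t_n)^\gamma$,
\begin{equation}\label{eq4.14}
\frac{w^{as}\varepsilon_n}{W}=\Big(\frac{w^d}{W}\cdot\frac{\ell_n^p}{n\tau w^{-1/\gamma}}\Big)^{1-\theta}\le\Big(\frac{w^d}{W}\Big)^{1-\theta}t_n^{-\rho},
\end{equation}
with equality if $d\ge0$ and $w=T$.

If $d<0$, then $W=1$, $\ell(e_n)\asymp\ell_n$ and $\varepsilon_n\le t_n^{-\rho}\to0$. By \eqref{eq4.13}, (a) holds and $\sigma_n\asymp r_n\asymp\varepsilon_n$.

If $d\ge0$, then $Te_n\asymp t_n^{-\gamma}$, $\ell(Te_n)\asymp\ell_n$, $V\asymp W$ and $1/(C\log n)\le T^d/W\le C$. From \eqref{eq4.13}, \eqref{eq4.14} and $ap-1/\gamma=d-2as$, we get
\begin{equation}\label{eq4.15}
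(hT^a\ell_n)^s\le Ct_n^{-\rho}\to0,\qquad N^*\asymp(T^d/W)^{2\theta-1}t_n^{2\rho}\to\infty,\qquad\Delta(Te_n)\le Ct_n^{-\rho}.
\end{equation}
So (b) holds. By \eqref{eq4.13}, $\sigma_n\asymp V(h\ell(Te_n))^s\asymp\varepsilon_n$; in particular $\varepsilon_n\to0$. By the equality case of \eqref{eq4.14},
\[
T^\kappa\pi_n(T)\Delta(Te_n)\le CT^{d-as}t_n^{-\rho}=C(T^d/W)^\theta\varepsilon_n\le C\varepsilon_n .
\]
This proves (i).

For the claim in Remark \ref{rem2.3}, let $\check\gamma$ be the kernel Hill estimator computed on half of the sample, with threshold $\exp(\sqrt{\log n})$ and bandwidth $n^{-1/(2p)}$. By \eqref{eq4.2}, Lemma \ref{lem4.3}(i) and \eqref{eq2.6}, $|\check\gamma-\gamma|\le1/\log n$ with probability tending to one, uniformly over $\mathcal P$. On the other half, use the tuning for $d<0$ if $\kappa\check\gamma<\theta-1/\sqrt{\log n}$. Otherwise use $\ell_n=\log^bn$, $T=(\tau/t_n)^{\check\gamma}$ and $W=1+\int_1^Tw^{\kappa/\theta-1/\check\gamma-1}dw$. On the event above, the correct case is selected for large $n$, and $h$ and $T$ change only by bounded factors. The preceding bounds then hold conditionally on the first half.

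\smallskip
(ii) We use Le Cam's two-point method with a perturbed Pareto tail, in the spirit of Hall and Welsh (1984). The perturbation acts on dyadic ranges of the response, with a different width in the covariate on each.

\emph{The two laws.} Under $\P_0$, let $X$ be uniform on $B(x,r)$, and let $Y$ be independent of $X$ with survival function $S_0(y)=y^{-1/\gamma}$, $y\ge1$. Denote the two targets under $\P_i$ by $e^{(i)}$ and $M^{(i)}$. Let $\mathcal L=\{0\}$ if $d<0$. If $d\ge0$, let $\mathcal L$ be the set of integers in $[l^*/2,l^*]$, where $l^*=\lfloor\gamma\log_2(\tau/t_n)\rfloor$. For $l\in\mathcal L$ and a constant $c\in(0,1]$, put
\[
z_l=2^{l+1}e^{(0)},\qquad \epsilon_l=c\,2^{las}\varepsilon_n/W,\qquad b_l=\epsilon_l^{1/s}/\ell(z_l).
\]
Then $S_0(z_l)\asymp\tau2^{-l/\gamma}\ge t_n$, $\ell(z_l)\asymp\ell_n$ and $\sum_{l\in\mathcal L}2^{ld}\asymp W$. By \eqref{eq4.14},
\begin{equation}\label{eq4.16}
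\epsilon_l\le Ct_n^{-\rho}\le Cz_l^{\rho/\gamma}.
\end{equation}
Choose infinitely differentiable functions $\varphi$ on $\R^p$ and $\zeta$ on $\R$, with values in $[0,1]$, such that $\varphi=1$ near $0$, $\varphi=0$ outside $B(0,1)$, and $\zeta\not\equiv0$ has support in $(1,2)$. Under $\P_1$, keep the law of $X$ and let
\[
\bar F_1(y|x')=S_0(y)\Big\{1+\sum_{l\in\mathcal L}\epsilon_l\,\varphi\Big(\frac{x'-x}{b_l}\Big)\zeta\Big(\frac y{z_l}\Big)\Big\},\qquad y\ge1 .
\]
At most one summand is nonzero at each $y$. The ratio $\partial_y\bar F_1(y|x')/S_0'(y)$ is $1+O(\epsilon_l)$ on $(z_l,2z_l)\times B(x,b_l)$, and it is $1$ outside these sets. So $\P_1$ is a probability law for large $n$, and this ratio is $d\P_1/d\P_0$.

\emph{Both laws belong to $\mathcal P$.} For $\P_0$ this is clear when $L$ is large. For $\P_1$, A2 follows from $\bar F_1\le2S_0$. On $[z_l,2z_l]$ we have $|\lambda(y)-1/\gamma|\le C\epsilon_l$, so \eqref{eq4.16} gives A1 and \eqref{eq2.6}. Since $|\varphi(u)-1|\le C\|u\|^s$ for all $u$, we have, for $y\in[z_l,2z_l]$,
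\[
\Big|\frac{\bar F_1(y|x+u/\ell(y))}{\bar F_1(y|x)}-1\Big|\le\frac{C\epsilon_l\|u\|^s}{(b_l\ell(y))^s}\le C\|u\|^s .
\]
Likewise $|m(x+u)-m(x)|\le C\|u\|^s\sum_lz_l^{1-1/\gamma}\ell^s(z_l)\le C\|u\|^s$. Thus A3 holds, with constant polynomials.

\emph{The laws are close.} As $2+p/s=1/(1-\theta)$, the identity in \eqref{eq4.14} gives
\[
\int\Big(\frac{d\P_1}{d\P_0}-1\Big)^2d\P_0\le C\sum_l\epsilon_l^2b_l^pS_0(z_l)
\le\frac{Cc^{1/(1-\theta)}}{nW}\sum_l2^{ld}\le\frac{Cc^{1/(1-\theta)}}n .
\]
The total variation distance between the two laws of the sample is therefore at most $\frac12\{\exp(Cc^{1/(1-\theta)})-1\}^{1/2}$. Fix $c$ so that this is at most $1/2$.

\emph{The targets are separated.} Put
\[
D_j=\int_1^\infty jy^{j-1}\{\bar F_1(y|x)-S_0(y)\}\,dy\asymp\tau(e^{(0)})^j\sum_l\epsilon_l2^{l(j-1/\gamma)} .
\]
Since $as+\kappa-1/\gamma=d$, the last sum is of exact order $\varepsilon_n$ for $j=\kappa$, and it is $O(\varepsilon_n)$ for $j\le\kappa$. The function $G(y)=\tau\E_0(y-Y)_+-\alpha\E_0(Y-y)_+$ vanishes at $e^{(0)}$, and $G'\asymp\tau$ on $[e^{(0)},2e^{(0)}]$. The two survival functions agree up to $2e^{(0)}$, so on this interval \eqref{eq1.1} under $\P_1$ reads $G(y)=\alpha D_1$. As $D_1=o(\tau e^{(0)})$, the root $e^{(1)}$ lies in the interval, and
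\[
\frac{e^{(1)}}{e^{(0)}}-1\asymp\frac{D_1}{\tau e^{(0)}},\qquad
\frac{M^{(1)}}{M^{(0)}}=\Big(\frac{e^{(1)}}{e^{(0)}}\Big)^k+\frac{D_k}{M^{(0)}S_0(e^{(1)})} .
\]
Here $M^{(0)}S_0(e^{(1)})\asymp\tau(e^{(0)})^k$. Hence $M^{(1)}/M^{(0)}\ge1+3c_0\varepsilon_n$ for some $c_0>0$, and for $k=1$ the same holds for $e^{(1)}/e^{(0)}$.

For large $n$, the events $\{|\widehat M_n/M^{(i)}-1|<c_0\varepsilon_n\}$, $i=0,1$, are thus disjoint. The two error probabilities add up to at least $1/2$, so one of them is at least $1/4$. The argument for the expectile is the same.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bellini, F., Klar, B., M\"uller, A. and Rosazza Gianin, E. (2014). Generalized quantiles as risk measures. \emph{Insurance Math. Econom.} 54, 41--48.
\item Daouia, A., Girard, S. and Stupfler, G. (2018). Estimation of tail risk based on extreme expectiles. \emph{J. R. Stat. Soc. B} 80, 263--292.
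\item Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. \emph{Ann. Statist.} 51, 2040--2066.
\item Daouia, A., Stupfler, G. and Usseglio-Carleve, A. (2024). Bias-reduced and variance-corrected asymptotic Gaussian inference about extreme expectiles. \emph{Stat. Comput.} 34, 130.
\item de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\item El Methni, J., Gardes, L. and Girard, S. (2014). Non-parametric estimation of extreme risk measures from conditional heavy-tailed distributions. \emph{Scand. J. Stat.} 41, 988--1012.
\item Girard, S., Stupfler, G. and Usseglio-Carleve, A. (2022). Nonparametric extreme conditional expectile estimation. \emph{Scand. J. Stat.} 49, 78--115.
\item Goegebeur, Y., Guillou, A. and Schorgen, A. (2014). Nonparametric regression estimation of conditional tails: the random covariate case. \emph{Statistics} 48, 732--755.
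\item Hall, P., Peng, L. and Yao, Q. (2002). Prediction and nonparametric estimation for time series with heavy tails. \emph{J. Time Series Anal.} 23, 313--331.
\item Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.
\item Holzmann, H. and Klar, B. (2016). Expectile asymptotics. \emph{Electron. J. Stat.} 10, 2355--2371.
\item Necir, A., Rassoul, A. and Zitikis, R. (2010). Estimating the conditional tail expectation in the case of heavy-tailed losses. \emph{J. Probab. Stat.} 2010, 596839.
\item Newey, W. K. and Powell, J. L. (1987). Asymmetric least squares estimation and testing. \emph{Econometrica} 55, 819--847.
\item Peng, L. (2001). Estimating the mean of a heavy tailed distribution. \emph{Statist. Probab. Lett.} 52, 255--264.
\item Peng, L. and Yao, Q. (2017). Estimating conditional means with heavy tails. \emph{Statist. Probab. Lett.} 127, 14--22.
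\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Xiong, Q. and Peng, Z. (2023). Expectile-based conditional tail moments with covariates. arXiv:2310.18963.
\item Yu, K. and Jones, M. C. (1998). Local linear quantile regression. \emph{J. Amer. Statist. Assoc.} 93, 228--237.
\end{list}}

\end{document}
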